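# A CONVERSE OF FILIPPOV'S THEOREM FOR FORCED DIFFERENTIAL GENERALIZED EQUATIONS WITH COMPACT CONVEX VELOCITY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential generalized equations whose sets of admissible velocities are nonempty, convex and locally bounded. No regularity is imposed on the generalized equation, so these sets may jump. Such a system is called metrically regular in the state if Filippov's estimate holds, with the same constants, under every integrable additive forcing. We prove that on an open convex set this property is equivalent to a pointwise, finite-dimensional inequality, with no loss in the constants. The inequality is a one-sided Lipschitz condition on the Hamiltonian, relative to a positively homogeneous function which need not be convex. This function can be chosen convex exactly when the estimate can be achieved without knowledge of the future, and a planar example shows that such knowledge may be indispensable. The estimate holds together with uniqueness exactly when the velocity mapping is dissipative, up to a multiple of the identity, in some norm. Under the same assumptions we characterize Lipschitz shadowing that is uniform in the forcing and in the time horizon.

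**Key Words.** differential generalized equation, differential inclusion, metric regularity, Filippov's theorem, one-sided Lipschitz condition, nonanticipative strategy, shadowing.

**AMS Subject Classification (2020):** 49J53, 34A60, 49K40, 47H06, 37C50.

## 1. Introduction

This paper is about the stability of the system

$$\dot x(t)=g(x(t),u(t))+r(t),\tag{1}$$

$$f(x(t),u(t))+F(u(t))\ni q(t)\tag{2}$$

for a.e. $t\in[0,T]$. The state $x$ is absolutely continuous, the control $u$ is measurable, and $r,q$ are perturbations, all with values in Euclidean spaces. The functions $g$ and $f$ are continuous, and the set-valued mapping $F$ has closed graph. Systems of this form were named *differential generalized equations* (DGEs) by Cibulka, Dontchev, Krastanov and Veliov [6]. When $F$ is the normal cone mapping $N_U$ of a convex set $U$, they are differential variational inequalities [19].

The question behind [6] is how regularity of a DGE in function spaces is related to pointwise conditions in finite dimensions. For smooth data, the central theorem of [6] derives strong metric regularity of the DGE from pointwise strong metric regularity of (2). Uniform versions of the pointwise hypothesis are studied in [7], and a recent criterion for it is given in [17]. This hypothesis makes the control a Lipschitz function of the state. It therefore excludes relays, dry friction and sliding motions, although the states of such systems are often stable. We find the pointwise condition that is necessary and sufficient for stability of the state, uniformly in the forcing $r$.

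Let $S(x,q)=\{u\mid q\in f(x,u)+F(u)\}$. Suppose that $S$ is locally bounded with nonempty values and that the sets $g(x,S(x,q))$ are convex. This holds, for example, if $F=N_U$ with $U$ compact and convex, $f$ is monotone in $u$, and $g$ is affine in $u$. By measurable selection, the states of (1)–(2) for $q=0$ are the solutions of

$$\dot x(t)\in\Phi(x(t))+r(t),\tag{3}$$

where $\Phi(x)=g(x,S(x,0))$. Absolutely continuous perturbations $q$ fit the same form, with state $(x,q)$, forcing $(r,\dot q)$ and $\Phi(x,q)=g(x,S(x,q))\times\{0\}$. We therefore state all results for (3), under the following standing assumption.

**(A)** The set $\Omega\subset\mathbb R^m$ is nonempty, open and convex. The mapping $\Phi:\Omega\rightrightarrows\mathbb R^m$ has nonempty convex values, is bounded on compact sets, and has a graph that is closed in $\Omega\times\mathbb R^m$.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_a(x)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_C$ for the supremum norm. The Clarke generalized gradient [8] is denoted by $\partial$. The Hamiltonian

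$$H(x,p)=\max\{\langle p,v\rangle\mid v\in\Phi(x)\}$$

is upper semicontinuous. An *arc* is an absolutely continuous function with values in $\Omega$. A *solution for* $r\in L^1$ is an arc satisfying (3) almost everywhere. Note that every arc is a solution for some forcing.

**Definition 1.** Let $\kappa\ge1$ and $\omega\in\mathbb R$. Given a point $y_0$, an arc $x$ on $[0,T]$ and $r\in L^1$, put $e(t)=\operatorname{dist}(\dot x(t)-r(t),\Phi(x(t)))$ and

$$\rho(t)=\kappa\Big(\mathrm e^{\omega t}|x(0)-y_0|+\int_0^t\mathrm e^{\omega(t-s)}e(s)\,ds\Big).\tag{4}$$

The triple $(y_0,x,r)$ is *admissible* if $\mathbb B_{\rho(t)}(x(t))\subset\Omega$ for all $t$. We say that (3) is *metrically regular in the state*, or simply *regular*, with constants $(\kappa,\omega)$ if for every $T>0$ and every admissible triple there is a solution $y$ for $r$ with

$$y(0)=y_0,\qquad |x(t)-y(t)|\le\rho(t)\quad\text{for all }t\in[0,T].$$

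It is *nonanticipatively regular* if, for each $T$, these solutions can be chosen so that triples which agree on an interval $[0,t]$ receive solutions which agree on $[0,t]$. It is *strongly regular* if it is regular and each initial value problem for (3) has at most one solution on any interval $[0,T]$.

Filippov's theorem [15] says that Lipschitz continuous mappings $\Phi$ are regular. The standard extension to discontinuous mappings is due to Donchev and Farkhi [11]; see [3] for later developments.

**Theorem 2.** *Let $\Omega=\mathbb R^m$ and let $\Phi$ have linear growth. Suppose that for all $x,y$ and $v\in\Phi(x)$ there is $w\in\Phi(y)$ with*

$$\langle x-y,v-w\rangle\le\omega|x-y|^2.\tag{5}$$

*Then (3) is regular with constants $(1,\omega)$.*

Our proofs do not use Theorem 2. They do use local existence of solutions and the following consequence of the convergence theorem [2, Theorem 1.4.1].

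**Theorem 3.** *Let the arcs $y_n$ on $[0,T]$ lie in a compact subset of $\Omega$ and satisfy $\dot y_n\in\operatorname{co}\Phi(\mathbb B_{\varepsilon_n}(y_n))+r_n$, where $\varepsilon_n\to0$ and $r_n\to r$ in $L^1$. Then a subsequence converges uniformly to a solution for $r$.*

The paper is organized as follows. Section 2 proves that regularity is equivalent to the inequality

$$H(x+s\nabla W(p),p)-H(x,p)\le\omega sW(p),\qquad s>0,$$

for some positively homogeneous function $W\ge|\cdot|$ with Lipschitz constant $\kappa$. Condition (5) is the case $W=|\cdot|$. Section 3 shows that convexity of $W$ corresponds exactly to nonanticipative regularity, and that nonconvex functions $W$ cannot be avoided. It also characterizes strong regularity. Section 4 gives local versions, and Section 5 treats estimates that do not depend on $T$.

There are three restrictions.

- We estimate the state only, since the control may jump.
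- The constants are uniform in the forcing. We prove that small forcings already determine this property for the class in Theorem 13, but we do not claim this in general.
- Velocities are locally bounded, so reflection by unbounded cones, as in [4], is not covered.

## 2. Metric regularity

A *gauge with constant $\kappa$* is a positively homogeneous function $W:\mathbb R^m\to\mathbb R$ which is Lipschitz continuous with constant $\kappa$ and satisfies $W(p)\ge|p|$. It need not be convex or even. For a Lipschitz function $W$ and a continuous function $\ell$, we denote by $\mathrm C(W,\ell)$ the condition that

$$H(x+sz,p)-H(x,p)\le s\,\ell(p)\quad\text{whenever } s>0,\ \ x,\,x+sz\in\Omega\tag{6}$$

holds for all $p\in\mathbb R^m$ and $z\in\partial W(p)$.

**Theorem 4.** *Assume (A), and let $\kappa\ge1$ and $\omega\in\mathbb R$. The following are equivalent.*

(i) *The system (3) is regular with constants $(\kappa,\omega)$.*

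(ii) *For every $T>0$ and every compact $K\subset\Omega$ there is $\sigma_0>0$ with the following property. If $x:[0,T]\to K$ is a solution for some $r\in L^1$ and $|x(0)-y_0|\le\sigma_0$, then there is a solution $y$ for the same $r$ with $y(0)=y_0$ and $|x(t)-y(t)|\le\kappa\mathrm e^{\omega t}|x(0)-y_0|$ on $[0,T]$.*

(iii) *Condition $\mathrm C(W,\omega W)$ holds for some gauge $W$ with constant $\kappa$.*

The proof uses a smoothing that preserves (6) exactly. Let $\eta_\varepsilon$ be a smooth probability density supported in $\varepsilon\mathbb B$, and put

$$H_\varepsilon(x,p)=\max_{\xi\in\mathbb B_\varepsilon(x)}H(\xi,p),\qquad H^\varepsilon(x,p)=\int\eta_\varepsilon(x-\zeta)H_\varepsilon(\zeta,p)\,d\zeta .$$

On $\Omega_\varepsilon=\{x\mid\mathbb B_{3\varepsilon}(x)\subset\Omega\}$ the function $H^\varepsilon$ is smooth in $x$. Its $x$-derivatives are positively homogeneous and Lipschitz in $p$, locally uniformly in $x$. Moreover,

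$$H\le H^\varepsilon\le H_{2\varepsilon},\tag{7}$$

so upper semicontinuity gives $H^\varepsilon\to H$ at every point as $\varepsilon\to0$.

**Lemma 5.** *Condition $\mathrm C(W,\ell)$ holds if and only if*

$$\langle z,\nabla_xH^\varepsilon(x,p)\rangle\le\ell(p)\quad\text{for all }\varepsilon>0,\ x\in\Omega_\varepsilon,\tag{8}$$

*for all $p$ and $z\in\partial W(p)$. It suffices to verify either (6) or (8) for almost every $p$, with $z=\nabla W(p)$.*

*Proof.* Fix $p$ and $z$. Inequality (6) is preserved by maxima and averages of translates in $x$. It therefore passes to $H^\varepsilon$, and differentiation at $s=0$ gives (8). Conversely, integrating (8) along the segment $[x,x+sz]$ and letting $\varepsilon\to0$ gives (6).

Finally, (8) is continuous in $(p,z)$ and linear in $z$. The set $\partial W(p)$ is the convex hull of the limits of nearby gradients, taken outside any prescribed null set [8, Theorem 2.5.1]. This proves the last assertion. ∎

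The next lemma gives sufficiency, in a form that also serves Sections 3 and 5. If $V$ is a finite sublinear function, positive away from the origin, its polar is $V^\circ(p)=\max\{\langle p,z\rangle\mid V(z)\le1\}$.

**Lemma 6.** *Let $V$ be such a function and let $\kappa>0$. Let $W$ be positively homogeneous, with*

$$W(p+\mu)\le W(p)+\kappa V^\circ(\mu)\quad\text{for all }p,\mu.\tag{9}$$

*Let $x$ be a solution for $r+b$ on $[0,T]$, where $r,b\in L^1$. Consider two cases.*

(a) *$W\ge V^\circ$, condition $\mathrm C(W,\omega W)$ holds, $a\in\mathbb R^m$, and*
$$\rho(t)=\kappa\Big(\mathrm e^{\omega t}V(a)+\int_0^t\mathrm e^{\omega(t-s)}V(b(s))\,ds\Big).$$

(b) *$V=|\cdot|$, condition $\mathrm C(W,-|\cdot|)$ holds, $b\in L^\infty$, and $\rho\equiv\kappa\|b\|_\infty$.*

*Suppose that $K=\{x(t)-z\mid t\in[0,T],\ V(z)\le\rho(t)\}$ is contained in $\Omega$. Then there is a solution $y$ for $r$ with $V(x(t)-y(t))\le\rho(t)$ on $[0,T]$ and, in case (a), with $y(0)=x(0)-a$.*

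*Proof. Step 1: a smooth control system.* The set $K$ is compact. Choose $\gamma>0$ with $K+4\gamma\mathbb B\subset\Omega$, let $M$ bound $\Phi$ on that set, and fix $\varepsilon\in(0,\gamma)$. Put $D=K+2\gamma\mathbb B$. Let $\mathcal A$ be the set of measurable selections of $\zeta\mapsto\operatorname{co}\Phi(\mathbb B_\varepsilon(\zeta))$ on $D$. It is convex, and it is compact and metrizable in the weak topology of $L^2(D)$. Define

$$G(y,\alpha)=\int_D\eta_\varepsilon(y-\zeta)\alpha(\zeta)\,d\zeta,\qquad y\in\mathbb R^m,\ \alpha\in\mathcal A .$$

The function $G$ is bounded by $M$, affine in $\alpha$ and smooth in $y$. It is jointly continuous and bounded together with each of its $y$-derivatives. For $y$ in a neighborhood of $K+\gamma\mathbb B$, the support function of $G(y,\mathcal A)$ is $H^\varepsilon(y,\cdot)$. For such $y$, (7) gives

$$\Phi(y)\subset G(y,\mathcal A)\subset\operatorname{co}\Phi(\mathbb B_{2\varepsilon}(y)).\tag{10}$$

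*Step 2: continuation.* For $\theta\in[0,1]$ let $\mathcal S_\theta$ be the set of trajectories of

$$\dot y=G(y,\alpha(t))+r+(1-\theta)b$$

with measurable controls $\alpha:[0,T]\to\mathcal A$. In case (a) we also require $y(0)=x(0)-\theta a$. By (10) and measurable selection, $x\in\mathcal S_0$.

Take a partition $0=t_0<\dots<t_l=T$ such that the integral of $M+|r|+|b|$ over each subinterval is at most $\gamma/2$. Put

$$C=\prod_{j=0}^l\{z\mid V(z)\le\rho(t_j)\},\qquad \nu(\theta)=\min_{y\in\mathcal S_\theta}\operatorname{dist}\big((x(t_j)-y(t_j))_{j=0}^l,\ \theta C\big).$$

The sets $G(y,\mathcal A)$ are compact and convex, and a bound on this distance bounds $y(0)$. Compactness of trajectories therefore shows that the minimum is attained and that $\nu$ is lower semicontinuous. Also $\nu(0)=0$. In Step 3 we prove that

$$\limsup_{s\downarrow0}\frac{\nu(\theta+s)-\nu(\theta)}s\le0\quad\text{if }\theta<1\text{ and }\nu(\theta)\le\gamma/2.\tag{11}$$

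Granting (11), for $0<\delta\le\gamma/2$ the largest element of the closed set $\{\theta\mid\nu(\theta)\le\delta\theta\}$ must be $1$. Hence $\nu(1)=0$. We obtain $y\in\mathcal S_1$ which satisfies the required bound at the nodes and stays in $K+\gamma\mathbb B$. Let $\varepsilon$ and the mesh size tend to zero. Then (10) and Theorem 3 give the desired solution.

*Step 3: proof of (11).* Let $y$, with control $\alpha$, attain $\nu(\theta)$. By the choice of the partition, $y$ stays in $K+\gamma\mathbb B$. Put $A(t)=D_yG(y(t),\alpha(t))$.

Take another control $\alpha'$, a number $\lambda\ge0$ and a vector $z_0$, where $z_0=a$ in case (a) and $z_0$ is arbitrary in case (b). For small $s>0$, the control $\alpha+s\lambda(\alpha'-\alpha)$ and the initial state $y(0)-sz_0$ generate an element of $\mathcal S_{\theta+s}$. It equals $y-sz+o(s)$, uniformly in $t$, where

$$\dot z=Az+b+\lambda\big(G(y,\alpha)-G(y,\alpha')\big),\qquad z(0)=z_0 .$$

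The vectors $(z(t_j))_{j=0}^l$ obtained in this way form a convex set $Z$. Since $\theta C+sC=(\theta+s)C$, the upper limit in (11) is at most the distance between $Z$ and $C$.

Suppose that this distance is positive. By separation, there are $\mu_0,\dots,\mu_l$ with

$$\inf_Z\sum_j\langle\mu_j,z(t_j)\rangle>\sum_j\rho(t_j)V^\circ(\mu_j).\tag{12}$$

Define $p$ backward in time by $p(T+)=0$, by $p(t_j-)=p(t_j+)+\mu_j$, and by $-\dot p=A^{\mathsf T}p$ between the nodes. Then

$$\sum_j\langle\mu_j,z(t_j)\rangle=\langle p(0-),z_0\rangle+\int_0^T\big\langle p,\ b+\lambda(G(y,\alpha)-G(y,\alpha'))\big\rangle\,dt.\tag{13}$$

This is bounded below as $\lambda\to\infty$, for every $\alpha'$. Hence $\langle p,G(y,\alpha)\rangle=H^\varepsilon(y,p)$ almost everywhere. At such times the smooth function $H^\varepsilon(\cdot,p(t))-\langle p(t),G(\cdot,\alpha(t))\rangle$ has a local minimum at $y(t)$. Consequently,

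$$-\dot p=A^{\mathsf T}p=\nabla_xH^\varepsilon(y,p).$$

For almost every $t$, the derivative of $W(p(t))$ equals $\langle\zeta,\dot p(t)\rangle$ for some $\zeta\in\partial W(p(t))$, so (8) applies.

In case (a) it follows that $\mathrm e^{\omega t}W(p(t))$ is nondecreasing between the nodes. Using (9) at the nodes, we obtain

$$V^\circ(p(t))\le W(p(t))\le\kappa\sum_{t_j>t}\mathrm e^{\omega(t_j-t)}V^\circ(\mu_j)$$

for $t$ outside the partition. The same bound holds at $t=0-$, with all nodes included. Since $\langle p,b\rangle\le V^\circ(p)V(b)$, expression (13) with $\lambda=0$ is at most $\sum_j\rho(t_j)V^\circ(\mu_j)$. This contradicts (12).

In case (b), the freedom in $z_0$ forces $p(0-)=0$. Now $\frac d{dt}W(p)\ge|p|$ between the nodes, so (9) gives $\int_0^T|p|\,dt\le\kappa\sum_j|\mu_j|$. Again (13) with $\lambda=0$ contradicts (12). ∎

For necessity we must recover adjoint equations from a system that may be discontinuous. An *adjoint arc* is a solution of

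$$-\dot p=\nabla_xH^\varepsilon(\xi,p)\tag{14}$$

with fixed $\varepsilon>0$ and fixed $\xi\in\Omega_\varepsilon$. A *chain* on $[0,T]$ consists of nodes $0=t_0<\dots<t_l=T$, an adjoint arc between each two consecutive nodes, and two further vectors $p(0-)$ and $p(T+)$. Each arc has its own $\varepsilon$ and $\xi$. The jumps of the chain are $\mu_j=p(t_j-)-p(t_j+)$. We allow $T=0$.

**Lemma 7.** *For every chain $p$ on $[0,T]$ there are $c,\delta_0>0$ and a compact set $K_0\subset\Omega$ with the following property. Let $0<\delta\le\delta_0$, let $K\supset K_0$ be compact and convex with $K+\delta\mathbb B\subset\Omega$, and let $x_*\in K$. Then there are a forcing $r$ and a solution $x:[0,T]\to K$ for $r$, starting at $x_*$, such that*

$$\langle p(0-),z(0)\rangle+\int_0^T\langle p,b\rangle\,dt\le\langle p(T+),z(T)\rangle+\sum_j\langle\mu_j,z(t_j)\rangle+c\delta^2\tag{15}$$

*whenever $\|b\|_\infty\le\delta$, $y$ is a solution for $r-b$, and $z=x-y$ satisfies $\|z\|_C\le\delta$.*

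*Proof.* For $T=0$ there is nothing to prove. By concatenation, it suffices to treat one adjoint arc (14) without jumps. Take $K_0=\mathbb B_{2\varepsilon}(\xi)$ and $\delta_0=\min\{1,\varepsilon/2\}$. Let $M$ bound $\Phi$ on $K+\delta\mathbb B$. The forcing cancels in $\dot z$, so every $z$ under consideration has Lipschitz constant $L=2M+1$, however fast $x$ moves.

Fix a large integer $n$. Divide $[0,T]$ into $n$ equal intervals $J_i$ with left ends $\tau_i$, and write $p_i=p(\tau_i)$. Divide $\mathbb B_\varepsilon(\xi)$ into finitely many Borel sets $E_k$ of diameter at most $1/n$, with weights $\lambda_k=\int_{E_k}\eta_\varepsilon(\xi-\zeta)\,d\zeta$. Discard the sets of zero weight. Split each $J_i$ into intervals $J_{ik}$ of length $\lambda_k|J_i|$. Choose $(x_{ik},v_{ik})$ to maximize $\langle p_i,v\rangle$ over $x\in\operatorname{cl}E_k+\varepsilon\mathbb B$ and $v\in\Phi(x)$.

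Let $x$ start at $x_*$ and rest at $x_{ik}$ during $J_{ik}$, except for transitions along straight segments of total duration at most $1/n$. Put $v(t)=v_{ik}$ during the rests. During the transitions let $v(t)$ be the element of least norm in $\Phi(x(t))$. Set $r=\dot x-v$.

Let $b,y,z$ be as in the statement, and write $z_i=z(\tau_i)$. Then $\dot z=v-w+b$ with $w(t)\in\Phi(y(t))$. During a rest in $J_{ik}$ we have $y(t)\in\mathbb B_{\varepsilon_n}(\zeta-z_i)$ for every $\zeta\in E_k$, where $\varepsilon_n=\varepsilon+(1+LT)/n$. For large $n$ these balls lie in $\mathbb B_{3\varepsilon}(\xi)$. Therefore

$$\langle p_i,v(t)-w(t)\rangle\ge H_\varepsilon(\zeta,p_i)-H_{\varepsilon_n}(\zeta-z_i,p_i)\quad\text{for all }\zeta\in E_k .$$

Average over $E_k$ with the weight $\eta_\varepsilon(\xi-\zeta)$, integrate over $J_{ik}$, and sum. This yields

$$\int_0^T\langle p,v-w\rangle\,dt\ge\sum_i|J_i|\Big(H^\varepsilon(\xi,p_i)-(\eta_\varepsilon*H_{\varepsilon_n})(\xi-z_i,p_i)\Big)-o(1).$$

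Here and below, $o(1)\to0$ as $n\to\infty$, uniformly in $b$ and $y$.

The continuous functions $\eta_\varepsilon*H_{\varepsilon_n}$ decrease to $H^\varepsilon$. By Dini's theorem they converge uniformly on $\mathbb B_\delta(\xi)\times p([0,T])$. Passing from the sum to an integral and using Taylor's formula and (14), we get

$$\int_0^T\langle p,\dot z-b\rangle\,dt\ge\int_0^T\big(H^\varepsilon(\xi,p)-H^\varepsilon(\xi-z,p)\big)dt-o(1)\ge-\int_0^T\langle\dot p,z\rangle\,dt-c_1\delta^2-o(1).$$

The constant $c_1$ depends only on the adjoint arc. For sufficiently large $n$ this is (15) with $c=c_1+1$. ∎

*Proof of Theorem 4.* Assume (iii). For an admissible triple, let $b(t)$ be the element of least norm in $\dot x(t)-r(t)-\Phi(x(t))$, so that $|b|=e$. Lemma 6(a) with $V=|\cdot|$ gives (i). It is immediate that (i) implies (ii).

Assume (ii). We first show that every chain satisfies

$$|p(0-)|\le\kappa\mathrm e^{\omega T}|p(T+)|+\kappa\sum_j\mathrm e^{\omega t_j}|\mu_j|.\tag{16}$$

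For $T=0$ this follows from $\kappa\ge1$. For $T>0$, apply Lemma 7 with a fixed $K$, with $b=0$, and with $\delta=\kappa\mathrm e^{|\omega|T}\sigma$ for small $\sigma>0$. Choose $y_0$ so that $z(0)=x(0)-y_0$ has norm $\sigma$ and $\langle p(0-),z(0)\rangle=\sigma|p(0-)|$. Insert the solution provided by (ii) into (15), divide by $\sigma$, and let $\sigma\to0$. This proves (16).

Now define

$$W(\pi)=\sup\ \mathrm e^{-\omega T}\Big(|p(0-)|-\kappa\sum_j\mathrm e^{\omega t_j}|\mu_j|\Big),\tag{17}$$

where the supremum is over all $T\ge0$ and all chains with $p(T+)=\pi$. The chain with $T=0$ and no jump gives $W(\pi)\ge|\pi|$, and (16) gives $W(\pi)\le\kappa|\pi|$. Positive multiples of chains are chains, so $W$ is positively homogeneous. Changing the last jump shows that $W$ has Lipschitz constant $\kappa$.

Let $p$ be an adjoint arc on $[0,h]$. Any chain ending at $p(0)$ can be prolonged by it, so

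$$W(p(h))\ge\mathrm e^{-\omega h}W(p(0)).\tag{18}$$

If $W$ is differentiable at $p(0)$, differentiation at $h=0$ gives (8) with $z=\nabla W(p(0))$ and $\ell=\omega W$. Lemma 5 yields (iii). ∎

**Remark 2.1.** For a fixed rate $\omega$, the least $\kappa$ in (4) is the least Lipschitz constant of a gauge satisfying $\mathrm C(W,\omega W)$. Adding to $\Phi$ a function with Lipschitz constant $L$ changes the left side of (6) by at most $sL|z||p|\le s\kappa LW(p)$. The sum is therefore regular with constants $(\kappa,\omega+\kappa L)$.

Several of the tools above are classical. Smoothing a nonlinearity by a fast input is the dither technique [22]. The continuation in Lemma 6 follows the pattern of the derivative criteria for metric regularity [12]. Formula (17) is a storage function in the sense of Willems [21], built here for the adjoint equations. The jumps are needed because regularity constrains the whole trajectory, and they are also what makes $W$ Lipschitz continuous.

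## 3. Nonanticipative and strong metric regularity

Let $W$ be a convex gauge with constant $\kappa$, and put $V=W^\circ$. Then $V$ is a possibly asymmetric norm, $V^\circ=W$, and

$$|z|/\kappa\le V(z)\le|z|.\tag{19}$$

If $W(p)=1$, then $z\in\partial W(p)$ means that $V(z)=1$ and $p\in\partial V(z)$. By the minimax theorem, $\mathrm C(W,\omega W)$ is therefore equivalent to the following: for all distinct $x,y\in\Omega$ and $v\in\Phi(x)$ there is $w\in\Phi(y)$ with

$$V'(x-y;v-w)\le\omega V(x-y).\tag{20}$$

Here $V'$ is the directional derivative. This is condition (5) with $V$ in place of the Euclidean norm.

**Theorem 8.** *Assume (A). The system (3) is nonanticipatively regular with constants $(\kappa,\omega)$ if and only if $\mathrm C(W,\omega W)$ holds for some convex gauge $W$ with constant $\kappa$.*

*Proof.* Let $W$ be such a gauge, let $V=W^\circ$, and fix $T$. For an admissible triple, call a solution on an initial interval *good* if it starts at $y_0$ and satisfies $V(x-y)\le\rho/\kappa$, with $\rho$ from (4). By (19), good solutions satisfy $|x-y|\le\rho$. Since $W$ is subadditive, (9) holds with constant $1$. Lemma 6(a), applied on $[\tau,T]$, shows that every good solution on $[0,\tau]$ has a good extension to $[0,T]$.

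By Zorn's lemma there is a maximal nonanticipative assignment of good solutions, defined on some set $\mathcal D$ of admissible triples. Suppose that an admissible triple lies outside $\mathcal D$. Let $I$ be the set of times $t$ such that it agrees on $[0,t]$ with some member of $\mathcal D$. If $I$ is empty, assign any good solution to it. Otherwise $I$ is an initial interval, on which the assigned solutions consistently determine a good solution. The set-valued part of its velocity is bounded, so it extends to the closure of $I$, and then to $[0,T]$. In both cases the assignment can be enlarged, a contradiction.

Conversely, assume nonanticipative regularity. Take increasing compact convex sets $K_n\subset\Omega$ whose interiors cover $\Omega$. Choose positive $\sigma_n\to0$ with $K_n+\kappa\mathrm e^{|\omega|n}\sigma_n\mathbb B\subset\Omega$, and fix a nonanticipative assignment on $[0,n]$. For $t\le n$ put

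$$w_n(t,p)=\sigma_n^{-1}\mathrm e^{-\omega t}\sup\,\langle p,x(t)-y(t)\rangle .$$

The supremum is over the triples in which $x:[0,n]\to K_n$ is a solution for $r$ and $|x(0)-y_0|\le\sigma_n$, and $y$ is the assigned solution. Each $w_n(t,\cdot)$ is sublinear, $|w_n(t,p)|\le\kappa|p|$, and $w_n(0,p)=|p|$. Hence

$$W(p)=\sup_{t\ge0}\ \limsup_{n\to\infty}w_n(t,p)$$

is a convex gauge with constant $\kappa$.

Fix $t\ge0$ and an adjoint arc $p$ on $[0,h]$, and let $n$ be large. Take any triple in the supremum and leave it unchanged on $[0,t]$. On $[t,t+h]$ replace $(x,r)$ by the time-shifted pair from Lemma 7, with $K=K_n$, $x_*=x(t)$ and $\delta=\kappa\mathrm e^{|\omega|(t+h)}\sigma_n$. After $t+h$, keep $x$ constant by a suitable forcing. The assigned solution does not change on $[0,t]$. Thus (15), followed by taking the supremum over the original triples, gives

$$w_n(t+h,p(h))\ge\mathrm e^{-\omega h}w_n(t,p(0))-O(\sigma_n).$$

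It follows that $W$ satisfies (18). We conclude as in Theorem 4. ∎

On the real line every gauge is convex. In the plane the two notions already differ. Put $\psi(x)=x_2-\frac12|x_1|$ and consider the segments

$$\Phi_-=\operatorname{co}\{(1,-1),(-1,3)\},\qquad\Phi_+=\operatorname{co}\{(1,1),(-1,-3)\}.$$

Define

$$\Phi(x)=\begin{cases}\Phi_-&\text{if }\psi(x)<0,\\ \operatorname{co}(\Phi_-\cup\Phi_+)&\text{if }\psi(x)=0,\\ \Phi_+&\text{if }\psi(x)>0.\end{cases}\tag{21}$$

This mapping comes from (1)–(2) with $q=0$. Take $F=N_U$ for the unit simplex $U\subset\mathbb R^4$ and $f=\psi(x)(1,1,0,0)$, and let $g$ be the combination of the four listed endpoints with weights $u_i$.

**Theorem 9.** *The system given by (21) is regular on $\mathbb R^2$ with constants $(\sqrt{10},0)$. It is not nonanticipatively regular, with any constants, on any open convex neighborhood of the origin. In particular, it satisfies (20) for no norm and no $\omega$.*

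*Proof.* Let $\phi$ be the support function of $\Phi_+$ minus that of $\Phi_-$:

$$\phi(p)=\max\{p_1+p_2,-p_1-3p_2\}-\max\{p_1-p_2,-p_1+3p_2\}.$$

This function is odd in $p_2$. Comparing the four terms for $p_2>0$ shows that it has the sign of $p_2(p_1-|p_2|)$. Also, $H(x,p)$ depends on $x$ only through $\psi(x)$. It is nondecreasing in $\psi$ if $\phi(p)>0$ and nonincreasing if $\phi(p)<0$.

Put

$$W_0(p)=\max\{2p_1-|p_2|,\ 2|p_2|-p_1\}.$$

Then $W_0(p)\ge\max\{|p_1|,|p_2|\}$, so $\sqrt2\,W_0$ is a gauge with constant $\sqrt{10}$. For $p_2\ne0$, the gradient $z=\nabla W_0(p)$ equals $(2,-\operatorname{sgn}p_2)$ if $p_1>|p_2|$, and $(-1,2\operatorname{sgn}p_2)$ if $p_1<|p_2|$. In both cases $z_2\phi(p)<0$ and $|z_2|\ge|z_1|/2$. Thus $\phi(p)(\psi(x+sz)-\psi(x))\le0$ for $s>0$, and $H(x+sz,p)\le H(x,p)$. Lemma 5 and Theorem 4 prove the first assertion.

Suppose that a convex gauge $W$ satisfies $\mathrm C(W,\omega W)$ near the origin. The two branches of $\{\psi=0\}$ have normals $n_\pm=(\pm\frac12,1)$. We claim that

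$$\phi(p)\langle n_\pm,z\rangle\le0\quad\text{for all }p\text{ and }z\in\partial W(p).$$

Otherwise, apply (6) to arbitrarily short segments in the direction $z$ which cross the corresponding branch. This gives $0<|\phi(p)|\le\omega sW(p)$ for arbitrarily small $s$, which is impossible.

Let $\bar p=(1,0)$. For small $t$, the number $\phi(\bar p+tn_\pm)$ has the sign of $t$. By the claim, both convex functions $t\mapsto W(\bar p+tn_\pm)$ have a local maximum at $0$, so they are constant near $0$. Every $z\in\partial W(\bar p)$ is then orthogonal to $n_+$ and $n_-$, and hence is zero. This contradicts $\langle z,\bar p\rangle=W(\bar p)\ge1$. Theorem 8 completes the proof. ∎

For ordinary differential equations whose right side is continuous almost everywhere, anticipation is never needed.

**Corollary 10.** *Let $\Phi$ be the Filippov regularization of a locally bounded function $\varphi:\Omega\to\mathbb R^m$ which is continuous almost everywhere, that is,*

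$$H(x,p)=\operatorname*{ess\,lim\,sup}_{\xi\to x}\langle p,\varphi(\xi)\rangle .$$

*If (3) is regular, then it is nonanticipatively regular with the same constants.*

*Proof.* Let $W$ be given by Theorem 4 and put $\varphi_\varepsilon=\eta_\varepsilon*\varphi$. We have $H(x,p)=\langle p,\varphi(x)\rangle$ for almost every $x$. Averaging (6) and differentiating gives $\langle z,A^{\mathsf T}p\rangle\le\omega W(p)$ for $z\in\partial W(p)$ and $A=D\varphi_\varepsilon(x)$, $x\in\Omega_\varepsilon$. Hence

$$W(\mathrm e^{tA^{\mathsf T}}p)\le\mathrm e^{\omega t}W(p),\qquad t\ge0 .$$

The convex envelope $\widehat W$ of $W$ is a gauge with constant $\kappa$. It satisfies the same inequality, because $p\mapsto\mathrm e^{-\omega t}\widehat W(\mathrm e^{tA^{\mathsf T}}p)$ is a convex minorant of $W$.

Differentiate at $t=0$ where $z=\nabla\widehat W(p)$ exists, integrate along segments in the direction $z$, and let $\varepsilon\to0$. For each $s>0$ this gives $\langle p,\varphi(x+sz)-\varphi(x)\rangle\le\omega s\widehat W(p)$ for almost every $x$ with $x,x+sz\in\Omega$. Taking essential upper limits gives (6). Lemma 5 and Theorem 8 now apply. ∎

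Even for such equations, regularity does not imply uniqueness. Take

$$\varphi(x)=(-\operatorname{sgn}x_1,\ -\operatorname{sgn}x_2,\ \operatorname{sgn}x_1\operatorname{sgn}x_2).$$

If $|p_i|$ is the largest coordinate in absolute value, then $H(x,p)$ is nonincreasing in $x_i\operatorname{sgn}p_i$. So the gauge $\sqrt3\max_i|p_i|$ satisfies the criterion with $\omega=0$. Yet $(0,0,ct)$ is an unforced solution for every $c\in[-1,1]$. The next theorem identifies what uniqueness adds.

**Theorem 11.** *Assume (A). The system (3) is strongly regular with constants $(\kappa,\omega)$ if and only if there is a norm $V$ satisfying (19) such that*

$$V\big(x-y-\lambda(v-w)\big)\ge(1-\lambda\omega)V(x-y)\tag{22}$$

*for all $\lambda>0$, $x,y\in\Omega$, $v\in\Phi(x)$ and $w\in\Phi(y)$.*

*Proof.* Assume (22). Let $z$ be the difference of solutions for $r+b$ and for $r$. For almost every $t$,

$$\frac d{dt}V(z)=\lim_{\lambda\downarrow0}\frac{V(z)-V(z-\lambda\dot z)}\lambda\le\omega V(z)+V(b).$$

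This gives uniqueness and, by (19), the bound (4). For an admissible triple the bound keeps the local solution in a compact subset of $\Omega$, so it extends to $[0,T]$.

Conversely, strong regularity implies nonanticipative regularity. Let $W$ be the convex gauge from Theorem 8 and put $V(z)=\max\{W^\circ(z),W^\circ(-z)\}$. This is a norm satisfying (19).

Fix $x,y,v,w$ as in (22) and a compact convex neighborhood $K\subset\Omega$ of $[x,y]$. For small $h$, let $P_h\xi$ be the value at time $h$ of the solution starting at $\xi\in K$ with constant forcing $-v$. Then $P_hx=x$. Lemma 6(a) and uniqueness give

$$W^\circ(P_h\xi-P_h\xi')\le\mathrm e^{\omega h}W^\circ(\xi-\xi')$$

for sufficiently close $\xi,\xi'\in K$. Subdividing a segment extends this to all $\xi,\xi'\in K$. Interchanging the two points gives the same inequality for $V$.

Fix a small $\tau>0$, let $h=\tau/n$, and define $y^0=y$ and $y^{j+1}=P_hy^j+h(v-w)$ for $j<n$. If $\tau$ is small enough, these points lie in $K$ for every $n$. Spread each jump $h(v-w)$ evenly over its time step. The resulting arcs satisfy $\dot\xi\in\Phi(\mathbb B_{h|v-w|}(\xi))-w$. By Theorem 3 and uniqueness, they converge uniformly to the constant solution $y$ as $n\to\infty$.

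Put $z_j=x-y^j$ and $\hat z_j=x-P_hy^j$. Both converge to $x-y$, uniformly in $j$. For $h\le\lambda$, convexity gives

$$V(z_{j+1})\le\mathrm e^{\omega h}V(z_j)+\frac h\lambda\Big(V(\hat z_j-\lambda(v-w))-V(\hat z_j)\Big).$$

Subtract $V(z_j)$, sum over $j$, and let $n\to\infty$. We obtain

$$0\le\omega V(x-y)+\lambda^{-1}\big(V(x-y-\lambda(v-w))-V(x-y)\big),$$

which is (22). ∎

Condition (22) says that $\omega I-\Phi$ is accretive in the norm $V$. Its sufficiency is classical [10], and the content of Theorem 11 is its necessity. Renorming arguments are familiar for linear semigroups [14] and for linear differential inclusions [18]. For nonlinear systems, the converse theorems in [1] and [16] use Lyapunov functions of two points. Here uniformity in the forcing reduces such a function to a norm of the difference.

Selecting nonanticipative strategies by Zorn's lemma is a standard device in differential games; see [5]. The value of advance information is also known in the control of switched linear systems [13]. Theorem 9 shows that it can be needed for Filippov's estimate itself, whatever growth rate is allowed.

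## 4. Regularity near a given solution

We return to the question of [6] and compare regularity along a solution with a condition imposed separately at each instant.

**Theorem 12.** *Assume (A), and let $\bar x$ be a solution on $[0,T]$. The following are equivalent.*

(i) *There are $\delta>0$ and $\kappa\ge1$ with the following property. Let $\tau\in[0,T)$, let $x$ be an arc on $[\tau,T]$ with $\|x-\bar x\|_C\le\delta$, and let $r\in L^1$ and $y_\tau$ satisfy*
$$\Delta:=|x(\tau)-y_\tau|+\int_\tau^T\operatorname{dist}(\dot x-r,\Phi(x))\,dt\le\delta .$$
*Then there is a solution $y$ for $r$ on $[\tau,T]$ with $y(\tau)=y_\tau$ and $\|x-y\|_C\le\kappa\Delta$.*

(ii) *For each $t\in[0,T]$ there are a gauge $W_t$ and a number $\omega_t$ such that $\mathrm C(W_t,\omega_tW_t)$ holds on some open ball centered at $\bar x(t)$.*

*Proof.* Assume (ii). By compactness, there are $\gamma>0$ and a partition of $[0,T]$ into $l$ closed intervals $J$ such that each set $\bar x(J)+2\gamma\mathbb B$ lies in one of the balls. Let $c\ge1$ bound the corresponding numbers $\kappa_t\mathrm e^{|\omega_t|T}$, where $\kappa_t$ is the constant of $W_t$. Applying Theorem 4 on the successive intervals gives (i) with $\kappa=c^l$ and $\delta=\gamma/c^l$.

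Assume (i), with $\delta$ so small that $\bar x([0,T])+\delta\mathbb B\subset\Omega$, and fix $t$. Choose an interval $[\tau,\tau+h]\subset[0,T]$, $h>0$, on which $\bar x$ stays within $\delta/2$ of $\bar x(t)$. Let $\Omega'$ be the open ball of radius $\delta/2$ centered at $\bar x(t)$.

Any solution $x$ in $\Omega'$ of duration at most $h$ can be shifted to start at time $\tau$. It can then be prolonged to $[\tau,T]$, as a solution for a suitable forcing, by keeping $x-\bar x$ constant. By (i), it can be followed from any nearby initial point with an error at most $\kappa$ times the initial one. Repeating this on consecutive intervals of length $h$ gives statement (ii) of Theorem 4 on $\Omega'$, with $\omega=h^{-1}\log\kappa$. That theorem provides the gauge. ∎

Theorem 12 restricts the state but still allows large forcings. For the following class, small forcings suffice.

**Theorem 13.** *Let $\Phi=\Phi_0+\varphi$ on an open convex set $\Omega\ni0$. Suppose that $\Phi_0$ satisfies (A) on $\mathbb R^m$, that $\Phi_0(\lambda x)=\Phi_0(x)$ for all $\lambda>0$, that $\varphi$ is a function with Lipschitz constant $L$, and that $0\in\Phi(0)$.*

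*Suppose also that there are $T,\delta>0$ and $\kappa\ge1$ with the following property. Whenever $x$ is a solution for $r$ on $[0,T]$ and $\|x\|_C,\|r\|_{L^1},|y_0|\le\delta$, there is a solution $y$ for $r$ with $y(0)=y_0$ and $\|x-y\|_C\le\kappa|x(0)-y_0|$.*

*Then $\Phi_0$ satisfies $\mathrm C(W,0)$ on $\mathbb R^m$ for some gauge $W$ with constant $\kappa$, and (3) is regular on $\Omega$ with constants $(\kappa,\kappa L)$.*

*Proof.* Let $\dot x\in\Phi_0(x)+r$ on an arbitrary interval $[0,T']$, and let $y_0\in\mathbb R^m$. After prolonging $x$ and $r$, we may assume that $x(T')=0$. For small $\lambda>0$ put

$$x_\lambda(t)=\lambda x(t/\lambda),\qquad r_\lambda(t)=r(t/\lambda)-\varphi(x_\lambda(t))\qquad\text{on }[0,\lambda T'],$$

and extend both by zero to $[0,T]$. Then $x_\lambda$ solves (3) for $r_\lambda$, and $\|x_\lambda\|_C+\|r_\lambda\|_{L^1}=O(\lambda)$. The hypothesis gives a solution $y_\lambda$ starting at $\lambda y_0$.

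On $[0,T']$, the function $\tilde y_\lambda(t)=y_\lambda(\lambda t)/\lambda$ stays within $\kappa|x(0)-y_0|$ of $x$. It solves the inclusion for $\Phi_0$ with forcing

$$r+\varphi(\lambda\tilde y_\lambda)-\varphi(\lambda x)=r+O(\lambda).$$

By Theorem 3, $\Phi_0$ satisfies statement (ii) of Theorem 4 with constants $(\kappa,0)$. Theorem 4 and Remark 2.1 finish the proof. ∎

**Remark 4.1.** The structure required in Theorem 13 is present in every differential variational inequality

$$\dot x=\varphi(x)+Bu+r,\qquad Cx+N_U(u)\ni q,$$

where $\varphi$ is Lipschitz, $B$ and $C$ are constant matrices, $U$ is compact and convex, and $0\in\varphi(0)+BU$. Indeed, $S(x,q)$ is the set of minimizers of $\langle Cx-q,\cdot\rangle$ on $U$, which is invariant under positive scaling of $(x,q)$. For these systems the existence of a gauge satisfying $\mathrm C(W,0)$ for $\Phi_0$ is necessary and sufficient for the local stability property in Theorem 13. No symmetry or rank condition on $CB$ is assumed.

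## 5. Estimates independent of the time horizon

We now measure the defect $e$ from Definition 1 in $L^\infty$, the norm used for perturbations in [6], and ask for constants that do not depend on $T$.

**Theorem 14.** *Assume (A) and let $\kappa\ge1$. For a triple $(y_0,x,r)$ with bounded defect put*

$$\rho=\kappa\max\{|x(0)-y_0|,\ \|e\|_\infty\}.$$

*Suppose that for every $T$ and every such triple with $x([0,T])+\rho\mathbb B\subset\Omega$ there is a solution $y$ for $r$ with $y(0)=y_0$ and $\|x-y\|_C\le\rho$. Then (3) is regular with constants $(\kappa,-1/\kappa)$.*

*Conversely, regularity with constants $(\kappa,\omega)$ and $\omega<0$ implies this property with $\kappa\max\{1,1/|\omega|\}$ in place of $\kappa$.*

*Proof.* The converse follows by integration in (4).

For the first assertion, take a chain and a small $\sigma>0$. Apply Lemma 7 with $\delta=\kappa\sigma$ and $b=\sigma p/|p|$, where $b=0$ if $p=0$. Choose $y_0$ as in the proof of (16). The defect of $x$ relative to the forcing $r-b$ is at most $\sigma$, so the hypothesis provides a solution for $r-b$ with $\|x-y\|_C\le\kappa\sigma$. Dividing (15) by $\sigma$ and letting $\sigma\to0$ gives

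$$|p(0-)|+\int_0^T|p|\,dt-\kappa\sum_j|\mu_j|\le\kappa|p(T+)|.\tag{23}$$

Let $W(\pi)$ be the supremum of the left side over all chains ending at $\pi$. As for (17), $W$ is a gauge with constant $\kappa$. Prolongation by an adjoint arc gives

$$W(p(h))\ge W(p(0))+\int_0^h|p|\,dt.\tag{24}$$

Differentiating and using Lemma 5, we obtain $\mathrm C(W,-|\cdot|)$. Since $-|p|\le-W(p)/\kappa$, Theorem 4 applies with $\omega=-1/\kappa$. ∎

If the initial point is left free, unstable directions are allowed. Say that (3) has *uniform Lipschitz shadowing with constant $\kappa>0$* if the following holds. For every $T$, every $r\in L^1$ and every arc $x$ with bounded defect such that $x([0,T])+\kappa\|e\|_\infty\mathbb B\subset\Omega$, there is a solution $y$ for $r$ with $\|x-y\|_C\le\kappa\|e\|_\infty$.

**Theorem 15.** *Assume (A). The system (3) has uniform Lipschitz shadowing with constant $\kappa$ if and only if there is a positively homogeneous function $W$ with Lipschitz constant $\kappa$, of arbitrary sign, such that*

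$$H(x+sz,p)-H(x,p)\le-s|p|$$

*for all $p$, $z\in\partial W(p)$, $s>0$ and $x,x+sz\in\Omega$.*

*Proof.* Sufficiency is Lemma 6(b).

For necessity, repeat the derivation of (23), with $\delta=\max\{1,\kappa\}\sigma$, for the chains with $p(0-)=0$. For these chains the first term of (15) vanishes, so $y(0)$ need not be prescribed. Let $W(\pi)$ be the supremum of the left side of (23) over such chains ending at $\pi$. Then $W(\pi)\le\kappa|\pi|$, and the chain with $T=0$ gives $W(\pi)\ge-\kappa|\pi|$. As before, $W$ is positively homogeneous, has Lipschitz constant $\kappa$, and satisfies (24). Lemma 5 completes the proof. ∎

For linear equations, bounded solvability is classically related to exponential dichotomies and to indefinite quadratic Lyapunov functions; see [9]. In Theorem 15 the function $W$ takes the place of the quadratic form. Sufficient hyperbolicity conditions for shadowing in discrete set-valued systems are given in [20]. Under (A), and for shadowing that is uniform in the forcing, the condition of Theorem 15 is both necessary and sufficient, requires no continuity of $\Phi$, and determines the best constant.
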